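# The Privacy Threshold of Decentralized Weighted Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ nodes holds a private weight. The nodes want to draw a random set with probability proportional to a public factor times the product of the weights in the set. Importance sampling for random walk stochastic gradient descent (SGD) is the case in which the set is a single node. We determine the privacy cost of this task when there is no trusted server. For every target distribution, the smallest local privacy budget per unit of log-weight equals $1/\theta$ up to a factor $N^{o(1)}$, where $\theta$ is the half-angle of the largest sector in which the partition function has no zeros. The main result is the lower bound. It holds for interactive protocols and, on many copies of the target, for approximate privacy and any sampling error bounded away from one. The upper bound is attained exactly, with one message per node. For independent sets in bounded-degree graphs, we show that private sampling has a phase transition at the tree uniqueness threshold. For the weighted random walk, we give an unbiased mechanism with pure privacy whose budget is exponentially smaller than that of the Gamma mechanism.

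## I. Introduction

Decentralized learning algorithms often select nodes with probabilities that depend on their data. In the weighted random walk SGD of Ayache and El Rouayheb [1], node $j$ is visited in proportion to the gradient-Lipschitz constant $L_j$ of its loss. Because $L_j$ is sensitive, the node publishes a Gamma random variable in its place. This noise cancels on average: a node drawn from the noisy stationary distribution has exactly the law that a trusted server would have produced from the true weights.

We ask when a trusted server can be removed in this way, and at what price. The question also arises when a network selects a mini-batch, a matching for gossip, or a set of non-interfering transmitters. With a trusted server, a privacy budget of one suffices for all of these tasks. Without one, the answer is governed by the complex zeros of the normalizing constant.

### A. Previous work

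The closest works are [1] and [2]. The work in [1] privatizes the importance sampling rule of [3]. It treats the selection of one node, obtains $(\epsilon,\delta)$ privacy with $\delta>0$, and gives no lower bound. Later work on this walk concerns its mixing [4]. Kairouz, Oh and Viswanath [2] show that, for one-bit inputs, every interactive private protocol is a post-processing of randomized response. Our Lemma 8 is a version of that principle which tolerates a large sampling error. Related uses of the independence of inputs given a transcript appear in [5], [6].

Our targets are instances of the exponential mechanism [7]. Other work on private sampling lets a single curator or client hold all the data that define the target [8], [9].

Inverting a noise operator to obtain an unbiased estimator is classical. It is done with complex arguments in [10], and for Laplace noise in [11], [12]. Applied to probabilities, it gives a signed kernel, an idea used for statistical reductions in [13]. An exact sampler requires this kernel to be nonnegative.

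Zeros of partition functions describe phase transitions [14]. Their absence yields counting algorithms [15], and their absence from a sector yields rapid mixing [16]. In these works zero-freeness is the hypothesis. We know of no earlier result that derives it from a privacy guarantee.

### B. Contributions

Our main result, Theorem 1, states that a locally private sampler forces the partition function to have a zero-free sector. It makes no structural assumption on the target. Theorem 2 supplies the matching mechanism, for any family of distributions with a suitable holomorphic extension. Together they place the privacy threshold $\epsilon^*$ in the range

$$\frac{c\,e^{-6\sqrt{\ln N}}}{\theta}\le\epsilon^*\le\frac{9}{\theta}.$$

Proposition 3 shows that the gap cannot be reduced below order $\ln N$.

We then treat two cases under the standard notion of local privacy.

1. **Weighted random walk.** Suppose the weights span a ratio $\rho$. We obtain an unbiased stationary distribution with budget $3\ln\rho$ and $\delta=0$. The Gamma mechanism needs a budget of order $\rho$, even for $\delta=1/4$.
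2. **Independent sets.** Below the uniqueness threshold, exact sampling is possible with a budget independent of $N$. Above it, no constant budget keeps the error away from one.

### C. Organization

Section II defines the problem and Section III characterizes the threshold. Section IV treats random walk SGD, and Section V establishes the phase transition. Section VI concludes. The proofs are in the appendices.

## II. Problem Description

### A. Problem Setting

**Network Model:** The nodes $[N]=\{1,\dots,N\}$ communicate over a connected graph. Node $j$ holds a weight $L_j>0$, and we write $h_j=\ln L_j$. We treat every message as public.

**Sampling Objective:** A *target* consists of a finite set $\Omega$, public factors $\mu(\omega)>0$, and vectors $\sigma(\omega)\in\{0,1\}^N$ that indicate the nodes selected by outcome $\omega$. We assume that $\sigma$ is not constant. The goal is to sample from

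$$p_h(\omega)=\frac{\mu(\omega)e^{h\cdot\sigma(\omega)}}{Z(h)},\qquad Z(h)=\sum_{\omega\in\Omega}\mu(\omega)e^{h\cdot\sigma(\omega)}. \tag{1}$$

When the outcomes are single nodes and $\mu=1$, this is the distribution $\pi_w(j)=L_j/\sum_l L_l$ of [1].

**Definition 1 (Zero-free angle).** The angle $\theta$ of a target is the largest $a\in(0,\pi]$ such that $Z(z)\ne0$ whenever $z\in\mathbb C^N$ and $|\operatorname{Im}z_j|<a$ for all $j$.

In terms of the weights, this region is the sector $|\arg L_j|<\theta$.

### B. Local Protocols

In a *local protocol*, each message is computed by one node from its own weight, its private coins, public coins and the earlier messages. Any finite number of rounds is allowed. The output is a function of the messages and the public coins, which together form the transcript $T$. We use the standard rectangle property: independent inputs remain independent conditionally on $T$.

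The *error* of a protocol is the supremum, over the allowed inputs $h$, of the total variation distance between the law of its output and $p_h$.

### C. Local Differential Privacy

**Definition 2 (Local differential privacy).** A protocol is *$(\epsilon,\delta)$-scale-free private* if, for all $h,h'\in\mathbb R^N$ that differ only in one coordinate $j$, and all events $\mathcal E$,

$$P_h(T\in\mathcal E)\le e^{\epsilon|h_j-h_j'|}P_{h'}(T\in\mathcal E)+\delta. \tag{2}$$

It is *$(\epsilon,\delta)$-LDP on $[L_{\min},L_{\max}]$* if (2) holds with the factor $e^\epsilon$ for all weights in that interval.

The first notion is metric privacy [17] for the log-weights. It implies the second, standard notion with budget $\epsilon\ln\rho$, where $\rho=L_{\max}/L_{\min}$. Since $|\partial_j\ln p_h(\omega)|\le1$, a trusted server that releases only the sample satisfies (2) with $\epsilon=1$ and $\delta=0$.

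To make the lower bound robust, we ask little of a successful protocol. By *$k$ copies* of a target we mean the product target on $kN$ nodes, each with its own weight.

**Definition 3 (Privacy threshold).** A budget $\epsilon>0$ is *achievable* if there are $(\epsilon,\delta_k)$-scale-free private protocols for $k=1,2,\dots$ copies, with errors $e_k$, such that $\delta_k\to0$ and $\liminf_k e_k<1$. The threshold $\epsilon^*$ is the infimum of the achievable budgets.

An exact $(\epsilon,0)$-scale-free private protocol for one copy makes $\epsilon$ achievable, since it can be run independently on each copy. Below $\epsilon^*$, the error on many copies tends to one.

**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $L_j$, $h_j$ | Weight and log-weight of node $j$ |
| $p_h$, $Z$ | Target distribution and partition function |
| $\theta$ | Zero-free angle |
| $\epsilon^*$ | Privacy threshold |
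| $\partial_S$ | Mixed derivative $\prod_{j\in S}\partial_j$ |
| $\mathbb S_r$ | Strip $\{z\in\mathbb C:-r<\operatorname{Im}z<r\}$ |
| $\mathrm i$ | Imaginary unit |

## III. The Privacy Threshold

### A. Privacy Implies Zero-Freeness

**Theorem 1 (Converse).** *There is a universal constant $c>0$ such that every target on $N$ nodes satisfies*

$$\epsilon^*\ge\frac{c\,e^{-6\sqrt{\ln N}}}{\theta}.$$

Privacy controls only those derivatives of $h\mapsto\mathbb E_{p_h}f$ that involve each node at most once. Such bounds do not by themselves give an analytic continuation. We use them to approximate this function, with exponentially small error, by terms that are smoothed in all but a few coordinates. This extends zero-freeness from $n$ complex coordinates to $Mn$ of them, and the angle shrinks by a factor independent of $M$. The proof is in Appendix B.

### B. A Matching Mechanism

**Definition 4 (Secant mechanism).** On input $x_j\in\mathbb R$, node $j$ publishes $y_j=x_j+\xi_j$, where the $\xi_j$ are independent with density $\epsilon/(\pi\cosh(\epsilon\xi))$. We put $s=\pi/(2\epsilon)$.

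The logarithm of this density is $\epsilon$-Lipschitz. With $x_j=h_j$, the mechanism is therefore $(\epsilon,0)$-scale-free private.

**Theorem 2 (Exact simulation).** *Let $(p_x)_{x\in\mathbb R^N}$ be any family of distributions on a finite set $\Omega$, and let $B,r>0$. Suppose that each $x\mapsto p_x(\omega)$ extends to a zero-free holomorphic function on $\mathbb S_r^N$, with $|\partial_j\ln p_z(\omega)|\le B$ there for all $j$. If $\epsilon\ge B+\pi/(2r)$, then*

$$K(\omega\mid y)=2^{-N}\sum_{\tau\in\{\pm1\}^N}p_{y+\mathrm is\tau}(\omega) \tag{3}$$

*is a probability distribution for every $y\in\mathbb R^N$, and $\mathbb E\,K(\omega\mid x+\xi)=p_x(\omega)$ for every $x\in\mathbb R^N$.*

For real arguments, the bound on $\partial_j\ln p$ expresses privacy with a trusted server. The theorem says that the server can be removed if this bound persists on a complex strip. The proof is in Appendix C.

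### C. The Characterization

**Corollary 1.** *Every target satisfies*

$$\frac{c\,e^{-6\sqrt{\ln N}}}{\theta}\le\epsilon^*\le1+\frac{2+\pi}{\theta}\le\frac9\theta .$$

*The upper bound is attained with zero error, $\delta=0$, and one message per node.*

Thus interaction, vanishing $\delta$ and sampling error together save at most a factor $N^{o(1)}$.

For example, $\theta\ge\pi/2$ for subsets of a fixed size and for spanning trees with private edge weights [18], and for matchings with private vertex weights [19]. These targets have $\epsilon^*<4.3$. At the other extreme, choosing between all nodes and no nodes has $\theta=\pi/N$, so $\epsilon^*=N^{1-o(1)}$.

Some dependence on $N$ in Theorem 1 is unavoidable.

**Proposition 3.** *There are targets on $N$ nodes with $\epsilon^*\le2$ and $\theta=O(1/\ln N)$.*

The proof is in Appendix D.

## IV. Differentially Private Random Walk SGD

For the target $\pi_w$, the average over signs in (3) can be replaced by one random choice. The resulting distribution can be used in the Metropolis–Hastings rule of [1].

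Below, $f_j$ is the loss of node $j$, $f=\frac1N\sum_jf_j$, $\gamma^{(t)}$ is the step size, and $\Pi_{\mathcal W}$ is the projection on the feasible set. As in [1], the privacy guarantee concerns the sharing of the weights and does not cover the model updates.

**Algorithm 1: Secant Weighted Random Walk SGD** (parameter $\epsilon>2$)

1. Each node draws $\xi_j$ as in Definition 4 and an independent uniform sign $\tau_j$. It publishes $W_j=L_je^{\xi_j+\mathrm is\tau_j}$ once.
2. The nodes compute the sum of these public values and set $\hat\pi(j)=\operatorname{Re}\big(W_j/\sum_lW_l\big)$.
3. At iteration $t$, the active node $j$ updates $w\leftarrow\Pi_{\mathcal W}\big(w-\gamma^{(t)}\nabla f_j(w)/(N\hat\pi(j))\big)$.
4. It picks a uniform neighbor $l$ and passes the model to it with probability $\min\{1,\hat\pi(l)\deg(j)/(\hat\pi(j)\deg(l))\}$. The algorithm returns to step 3.

**Theorem 4 (Guarantees of Algorithm 1).** *The reports are $(\epsilon,0)$-scale-free private. The vector $\hat\pi$ is always a positive probability vector, and for all $j$,*

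$$\mathbb E\,\hat\pi(j)=\pi_w(j),\qquad \mathbb E\frac1{\hat\pi(j)}\le\frac1{\cos(2s)\cos^2(s)}\cdot\frac1{\pi_w(j)}.$$

The walk has stationary distribution $\hat\pi$, under which the gradient estimate has mean $\nabla f(w)$ for every realization of the noise. Its second moment at a fixed $w$ is $\sum_j\|\nabla f_j(w)\|^2/(N^2\hat\pi(j))$. For $\epsilon=3$, this is on average at most $8/3$ times the value for the non-private weighted walk, whatever the weights.

Normalizing positive reports, as the Gamma mechanism does, cannot give such a guarantee.

**Lemma 5.** *Let $\mathcal R$ be a randomizer with values in $(0,\infty)$, applied independently at each node, and let $\rho=L_{\max}/L_{\min}>1$. Suppose that $\mathbb E[\mathcal R(L_j)/\sum_l\mathcal R(L_l)]=\pi_w(j)$ for all $N$ and all weights in $[L_{\min},L_{\max}]$. If $\mathcal R$ is $(\epsilon,\delta)$-LDP on this interval, then*

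$$\delta\ge(1-1/\rho)\,(\rho e^\epsilon)^{-1/(\rho-1)}.$$

The lemma applies to the Gamma mechanism with any noise parameter. For $\rho\ge2$ and $\delta\le1/4$, it forces $\epsilon\ge(\rho-1)\ln2-\ln\rho$. In comparison, the reports of Algorithm 1 with parameter $3$ are $(3\ln\rho,0)$-LDP. Both proofs are in Appendix E.

## V. A Phase Transition for Private Sampling

Suppose that adjacent nodes of a conflict graph cannot be selected together. Then $\Omega$ is the set of independent sets, $\mu=1$, and (1) is the hard-core model. For maximum degree $\Delta\ge3$, the tree uniqueness threshold is

$$\lambda_c=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^\Delta}.$$

**Theorem 6 (Phase transition).** *Fix $\Delta\ge3$ and $0<L_{\min}<L_{\max}$. Let the weights lie in $[L_{\min},L_{\max}]$.*

1. *If $L_{\max}<\lambda_c$, there is $\epsilon=\epsilon(\Delta,L_{\min},L_{\max})$ such that every graph of maximum degree at most $\Delta$ has an exact $(\epsilon,0)$-LDP protocol with one message per node.*
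2. *If $L_{\max}>\lambda_c$, then for every $\epsilon>0$ there is a graph of maximum degree at most $\Delta$ with the following property. Any $(\epsilon,\delta_k)$-LDP protocols for $k$ disjoint copies of it, with $\delta_k\to0$, have errors tending to one.*

The same threshold marks the onset of computational hardness [21]–[23]. Here the obstruction is unconditional and applies to nodes with unlimited computing power. The proof is in Appendix F.

## VI. Conclusion

We showed that the privacy cost of weighted sampling without a trusted server is the reciprocal of the zero-free angle, up to a subpolynomial factor. Three questions remain open. The worst-case gap in Corollary 1 lies between order $\ln N$ and $e^{O(\sqrt{\ln N})}$. The general converse uses scale-free privacy, and we have not extended it to standard LDP for arbitrary targets. Finally, the decoder (3) has $2^N$ terms, and we give an efficient decoder only for the random walk.

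## Appendix A: Preliminary Results

**Lemma 7 (Logarithmic derivatives).** *Let $z\in\mathbb C^N$ and $a>0$. Suppose that $Z$ does not vanish when $z_j$ is replaced by $z_j+\zeta$ with $|\zeta|<a$. Then $|\partial_j\ln Z(z)|$ and $|\partial_j\ln p_z(\omega)|$ are at most $1+1/a$.*

*Proof.* Put $m=\partial_j\ln Z(z)$. Since $Z$ is affine in $e^{z_j}$, the replacement multiplies it by

$$1+m(e^\zeta-1)=e^\zeta\big(1+(1-m)(e^{-\zeta}-1)\big).$$

If $|m|>1+1/a$, the left side vanishes at $\zeta=\operatorname{Log}(1-1/m)$. This is impossible, because $|\zeta|\le-\ln(1-1/|m|)<\ln(1+a)<a$. The right side gives the same bound for $|1-m|$. Finally, $\partial_j\ln p_z(\omega)=\sigma_j(\omega)-m$. ∎

**Lemma 8 (What a sample can reveal).** *Fix two values $h_j^+,h_j^-$ for each node. Suppose that, on these inputs, there are protocols for $k$ copies that satisfy (2) with a factor $e^{\epsilon_0}>1$ and with $\delta_k\to0$, and whose errors satisfy $\liminf e_k<1$. Let $X$ be uniform on $\{\pm1\}^N$, let $\omega\sim p_{h^X}$, and put $\beta=\tanh(\epsilon_0/2)$. Then, for every $f:\Omega\to\mathbb C$ with $|f|\le1$:*

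*(a) $\big|\mathbb E[f(\omega)\prod_{j\in S}X_j]\big|\le\beta^{|S|}$ for all $S\subseteq[N]$.*

*(b) $|\mathbb E[f(\omega)u(X)]|\le\beta$ whenever $|u|\le1$ and $\mathbb Eu(X)=0$.*

*Proof.* Let $\mathcal K$ be the convex hull of the product distributions on $\{\pm1\}^N$ whose coordinate means lie in $[-\beta,\beta]$. It is compact, so the cone $\mathcal C$ that it generates is closed. We first show that, for each $\omega_0\in\Omega$, the vector $q(x)=2^{-N}p_{h^x}(\omega_0)$ lies in $\mathcal C$.

Run the $k$-copy protocol on independent uniform inputs $X^1,\dots,X^k$, and let $\omega^1,\dots,\omega^k$ be its outputs. Let $b$ be the conditional mean of one input bit given $T$. Average the privacy inequality over the other bits and apply it to the event $\{b>\beta\}$. This gives

$$\delta_k\ge\mathbb E\big[(1+b)-e^{\epsilon_0}(1-b);\ b>\beta\big]=(1+e^{\epsilon_0})\,\mathbb E(b-\beta)_+ .$$

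The same holds for $-b$, so $\mathbb E(|b|-\beta)_+\le\delta_k$. By the rectangle property, the law of $X^l$ given $T$ is a product. Its expected $\ell_1$ distance from $\mathcal K$ is therefore at most $N\delta_k$.

Define

$$\hat q(x)=\frac1k\,\#\{l:X^l=x,\ \omega^l=\omega_0\}.$$

Given $T$, the outputs are fixed and the $X^l$ are independent. Hence each coordinate of $\hat q$ has conditional variance at most $1/k$, and $\mathbb E[\hat q\mid T]$ has expected distance at most $N\delta_k$ from $\mathcal C$. It follows that $\operatorname{dist}(\hat q,\mathcal C)\to0$ in probability.

For an exact sampler, $\hat q\to q$ by the law of large numbers. For the protocol, $\hat q$ therefore lies in any fixed neighborhood of $q$ with probability at least $1-e_k-o(1)$. This is bounded away from zero along a subsequence, so $q\in\mathcal C$.

Thus the law of $X$ given $\omega$ lies in $\mathcal K$, which proves (a).

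For (b), every member of $\mathcal K$ is a mixture of product laws with mean vector $\beta Y$, where $Y\in\{\pm1\}^N$. We obtain a Markov chain $\omega\to Y\to X$ with $\mathbb E[\prod_SX_j\mid Y]=\beta^{|S|}\prod_SY_j$. Since $X$ is uniform, so is $Y$. Expanding $u$ in these monomials and using Parseval's identity gives $\|\mathbb E[u(X)\mid Y]\|_2\le\beta\|u\|_2\le\beta$, which implies (b). ∎

## Appendix B: Proof of Theorem 1

Let $\epsilon$ be achievable. For $f:\Omega\to\mathbb C$ with $|f|\le1$, write $F(h)=\sum_\omega f(\omega)p_h(\omega)$.

Apply Lemma 8(a) with $h_j^\pm=h_j\pm\eta/2$ for $j\in S$, with $h_j^\pm=h_j$ otherwise, and with $\epsilon_0=\epsilon\eta$. As $\eta\to0$, the expectation in (a) is $(\eta/2)^{|S|}(\partial_SF(h)+o(1))$. Since $\beta\le\epsilon\eta/2$, we get

$$|\partial_SF(h)|\le\epsilon^{|S|}\qquad\text{for all }h\in\mathbb R^N,\ S\subseteq[N],\ |f|\le1. \tag{4}$$

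Choose $j$ with $\sigma_j$ not constant, and choose $h$ so that $\sigma_j=1$ has probability $1/2$. Then $f=2\sigma_j-1$ has $\partial_jF(h)=1/2$, so $\epsilon\ge1/2$. Replacing $\epsilon$ by $2\epsilon$, which affects only the constant $c$, we may assume that (4) holds with $\epsilon\ge1$.

Define $\theta_n$ as in Definition 1, but using only points with at most $n$ non-real coordinates. Then $\theta_n=\theta$ for $n\ge N$. Also $\theta_1=\pi$, because $Z$ is affine in $e^{z_j}$ with nonnegative coefficients when the other coordinates are real.

**Lemma 9 (Enlarging the set of complex coordinates).** *Let $M\ge200$ and $n\ge1$ be integers. If $0<a\le\min\{\theta_n,1/(\epsilon M^3)\}$, then $\theta_{Mn}\ge a/8$.*

*Proof.* Suppose not. Then $Z(x+\mathrm it_0y)=0$ for some $x,y\in\mathbb R^N$ and $0<t_0<a/8$, where $\|y\|_\infty=1$ and the support $U$ of $y$ has size $m\le Mn$. We keep the coordinates outside $U$ fixed at their values in $x$.

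Take $f(\omega)=e^{-\mathrm it_0y\cdot\sigma(\omega)}$. Then $F=A/Z$, where $A(z)=\sum_\omega f(\omega)\mu(\omega)e^{z\cdot\sigma(\omega)}$. We have

$$A(x+\mathrm it_0y)=Z(x),\qquad |A(z)|\le Z(\operatorname{Re}z),\qquad |Z(z)|\le Z(\operatorname{Re}z). \tag{5}$$

Put $b=a/2$ and $v=1/(6\epsilon M^2)$. Let $P_j$ be convolution in coordinate $j$ with the centered Gaussian density $\phi$ of variance $v^2$, and let $Q_j=I-P_j$. Write $P_S,Q_S$ for the products of these operators over $j\in S$. Expanding $\prod_{j\in U}(P_j+Q_j)$ gives $F=F_1+F_2$ at real points, where

$$F_1=\sum_{S\subseteq U,\ |S|\le n}Q_SP_{U\setminus S}F,\qquad F_2=\sum_{S\subseteq U,\ |S|>n}Q_SP_{U\setminus S}F .$$

*Step 1: $F_2$ is small at real points.* The function $Q_SF$ is an average of mixed differences of $F$, with independent increments of mean absolute value at most $v$. By (4), $|Q_SF|\le(\epsilon v)^{|S|}$. The $P_j$ do not increase the supremum norm, and $\binom ml\le(eM)^l$ for $l>n$. Hence

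$$|F_2|\le\sum_{l>n}(eM\epsilon v)^l\le\sum_{l>n}(2M)^{-l}\le M^{-n}. \tag{6}$$

*Step 2: $F_1$ extends to complex points.* Fix $S\subseteq U$ with $|S|\le n$. Let $z$ be real outside $S$, with $|\operatorname{Im}z_j|\le b$ on $S$. Since $2b\le\theta_n$, Lemma 7 applies with radius $b$ to each $j\in S$ along the segment from $\operatorname{Re}z$ to $z$. Integrating along this segment and using (5),

$$|F(z)|\le\frac{Z(\operatorname{Re}z)}{|Z(z)|}\le e^{nb(1+1/b)}\le e^{2n}.$$

The formula

$$P_{U\setminus S}F(z)=\int_{\mathbb R^{U\setminus S}}F(z_S,u)\prod_{j\in U\setminus S}\phi(z_j-u_j)\,du$$

therefore defines a function that is continuous when $|\operatorname{Im}z_j|\le b$ for all $j\in U$, and holomorphic in the interior of that region.

We have $\int|\phi(z_j-u_j)|\,du_j\le e^{b^2/(2v^2)}$ and $b/v\le3/M$. The product of these integrals is thus at most $e^{9m/(2M^2)}\le e^n$. The operator $Q_S$ involves only real translations and multiplies the supremum by at most $2^n$. There are at most $(eM)^n$ sets $S$. On this region we therefore have

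$$1+|F_1|\le1+(2e^4M)^n\le(110M)^n. \tag{7}$$

*Step 3: the zero contradicts (6) and (7).* On the strip $0\le\operatorname{Im}t\le b$, define

$$H(t)=e^{-nt^2/b^2}\,\frac{(A-ZF_1)(x+ty)}{Z(x)}.$$

By (5), both $|A(x+ty)|$ and $|Z(x+ty)|$ are at most $Z(x)e^{m|\operatorname{Re}t|}$. Moreover,

$$m|\operatorname{Re}t|-\frac{n(\operatorname{Re}t)^2}{b^2}\le\frac{m^2b^2}{4n}\le n .$$

For real $t$ we have $A-ZF_1=ZF_2$, so (6) gives $|H(t)|\le(e/M)^n$. On the whole strip, (7) gives $|H(t)|\le(110e^2M)^n\le(813M)^n$. At the zero of $Z$, (5) gives $H(\mathrm it_0)=e^{nt_0^2/b^2}\ge1$.

Since $t_0/b<1/4$, Hadamard's three-lines theorem yields

$$1\le(e/M)^{3/4}(813M)^{1/4}.$$

This means $M^2\le813e^3<200^2$, a contradiction. ∎

To finish the proof of the theorem, put $u=\sqrt{\ln N}$, $M=\lceil200e^u\rceil$ and $J=\lceil u\rceil$, so that $M^J\ge N$. Start from $n=1$ and $a=1/(\epsilon M^3)\le\theta_1$, and apply Lemma 9 $J$ times. We obtain

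$$\theta\ge\frac{8^{-J}}{\epsilon M^3}\ge\frac{e^{-(3+\ln8)u}}{8\cdot201^3\,\epsilon}.$$

Since $3+\ln8<6$, the theorem follows. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

The following is the Poisson formula for a strip.

**Lemma 10.** *Let $G$ be holomorphic near the closed strip $|\operatorname{Im}z|\le s$, with $|G(z)|=O(e^{B|z|})$ there for some $B<\epsilon$. Let $\xi$ be as in Definition 4, and let $\tau$ be an independent uniform sign. Then $\mathbb E\,G(x+\xi+\mathrm is\tau)=G(x)$ for all real $x$.*

*Proof.* The function $\epsilon G(x+z)/\sinh(\epsilon z)$ decays exponentially in the strip. Its only possible pole there is at $0$, with residue $G(x)$. On the boundary, $\sinh(\epsilon(u\pm\mathrm is))=\pm\mathrm i\cosh(\epsilon u)$. The residue theorem gives

$$G(x)=\int_{\mathbb R}\frac{G(x+u+\mathrm is)+G(x+u-\mathrm is)}2\cdot\frac{\epsilon\,du}{\pi\cosh(\epsilon u)}.\qquad∎$$

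*Proof of Theorem 2.* Put $\alpha=\pi s/(2r)$. The assumption on $\epsilon$ says that $Bs+\alpha\le\pi/2$. In particular, $s<r$ and $B<\epsilon$.

We have $|p_z(\omega)|\le p_x(\omega)e^{B\|z-x\|_1}$. Applying Lemma 10 in each coordinate, with Fubini's theorem, gives $\mathbb EK(\omega\mid x+\xi)=p_x(\omega)$. By analytic continuation, $\sum_\omega p_z(\omega)=1$ and $p_{\bar z}(\omega)=\overline{p_z(\omega)}$. Hence $K$ is real and sums to one. It remains to prove that it is positive.

Fix $y$ and $\omega$. Put $G_0(z)=p_z(\omega)$, and let $G_k(z_{k+1},\dots,z_N)$ be the average of $G_{k-1}$ over the two values $z_k=y_k\pm\mathrm is$. Then $G_N=K(\omega\mid y)$. We show by induction that $G_k$ has no zeros on $\mathbb S_r^{N-k}$, and that $|\partial_j\ln G_k|\le B$ there for all $j>k$.

Fix $z_{k+1},\dots,z_N$, and let $g_\pm$ be the two values being averaged. By the inductive bound, $g_+/g_-=e^{2u}$ for some $u$ with $|u|\le Bs<\pi/2$. Therefore

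$$G_k=g_-e^u\cosh u\ne0 .$$

Comparing Taylor coefficients also gives $|\tanh u|\le\tan|u|\le\cot\alpha$.

Now fix $j>k$, a number $B'>B$, and $\lambda\in\mathbb C$ with $|\lambda|=1$. The function

$$H(\zeta)=B'-\lambda\,\partial_j\ln G_{k-1}(\zeta,z_{k+1},\dots,z_N)$$

has positive real part on $\mathbb S_r$. With $H_\pm=H(y_k\pm\mathrm is)$, we have

$$B'-\lambda\,\partial_j\ln G_k=\frac{g_+H_++g_-H_-}{g_++g_-}=\frac{H_++H_-}2+\tanh(u)\,\frac{H_+-H_-}2 . \tag{8}$$

The map $\zeta\mapsto e^{\pi(\zeta-y_k)/(2r)}$ sends $\mathbb S_r$ conformally onto the right half-plane, and sends $y_k\pm\mathrm is$ to $e^{\pm\mathrm i\alpha}$. The Schwarz–Pick lemma thus gives $|H_+-H_-|\le\sin\alpha\,|H_++\overline{H_-}|$. Combining this with the identity

$$|H_++\overline{H_-}|^2=|H_+-H_-|^2+4\operatorname{Re}H_+\operatorname{Re}H_-$$

and the arithmetic-geometric mean inequality, we get

$$|H_+-H_-|\le\tan\alpha\,(\operatorname{Re}H_++\operatorname{Re}H_-).$$

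Hence (8) has nonnegative real part. Since $\lambda$ and $B'>B$ are arbitrary, $|\partial_j\ln G_k|\le B$. This completes the induction.

The same argument shows that (3) is nonzero when $s$ is replaced by any $s'\in(0,s]$. The expression is real, continuous in $s'$, and equal to $p_y(\omega)>0$ at $s'=0$. It is therefore positive at $s'=s$. ∎

*Proof of Corollary 1.* The lower bound is Theorem 1. For the upper bound, take $r=\theta/2$. Lemma 7 with $a=\theta/2$ shows that (1) satisfies the hypothesis of Theorem 2 with $B=1+2/\theta$. The nodes run the secant mechanism on $h$ with $\epsilon=B+\pi/\theta$, and the output is drawn from $K(\cdot\mid y)$. The last inequality uses $\theta\le\pi$. ∎

## Appendix D: Proof of Proposition 3

Take $\Omega=\{0,1\}^N$, $\sigma(\omega)=\omega$, and $\mu(\omega)=1+\eta\cos(\sum_j\omega_j/j)$, where $\eta>0$ is a small absolute constant. Put $\ell(z)=e^z/(1+e^z)$ and $c_j^\pm=e^{\pm\mathrm i/j}-1$. Then

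$$Z(z)=\Big(1+\frac\eta2\big(R_+(z)+R_-(z)\big)\Big)\prod_j(1+e^{z_j}),\qquad R_\pm(z)=\prod_j\big(1+c_j^\pm\ell(z_j)\big).$$

For real $z$, each factor of $R_\pm$ has modulus in $[\cos(1/2),1]$. All implied constants below are absolute.

**The protocol.** Each node adds noise with the Laplace density $e^{-2|\xi|}$ to $h_j$. This is $(2,0)$-scale-free private. Let $D_j=1-\partial_j^2/4$ and $K(\omega\mid y)=(\prod_jD_j)p_y(\omega)$. All derivatives of $p_y(\omega)$ are bounded, so integration by parts gives $\mathbb EK(\omega\mid h+\xi)=p_h(\omega)$, as in [11]. Also, $K$ is real and sums to one. We show that it is positive.

Let $g_j=\ell(y_j)$ if $\omega_j=1$, and $g_j=1-\ell(y_j)$ otherwise. Then

$$p_y(\omega)=\mu(\omega)\Big(\prod_jg_j\Big)\sum_{k\ge0}(-\eta/2)^k(R_++R_-)^k .$$

The series may be differentiated term by term. Its $k$-th power expands into $2^k$ products $\prod_jv_j$, where $v_j=(1+c_j^+\ell)^l(1+c_j^-\ell)^{k-l}$ for some $0\le l\le k$.

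We have $c_j^\pm/(1+c_j^\pm\ell)=\pm\mathrm i/j+O(1/j^2)$. Hence $v_j'/v_j$ and its derivative each have imaginary part $O(k/j)$ and real part $O(k/j^2)$. Further, $|g_j'|,|g_j''|\le g_j$, so $D_jg_j\ge3g_j/4$. In the identity

$$\frac{D_j(g_jv_j)}{D_jg_j}=v_j\Big(1-\frac{2g_j'\,v_j'/v_j+g_j\,v_j''/v_j}{4D_jg_j}\Big),$$

the bracket is therefore $1$, plus a purely imaginary term of size $O(k/j)$, plus a term of size $O(k^2/j^2)$. Since $|v_j|\le1$, the ratio has modulus at most $1+C^2k^2/j^2$ for an absolute constant $C$.

Euler's product for $\sinh$ gives $\prod_j(1+C^2k^2/j^2)\le e^{\pi Ck}$. Consequently,

$$K(\omega\mid y)\ge\mu(\omega)\Big(\prod_jD_jg_j\Big)\Big(1-\sum_{k\ge1}\eta^ke^{\pi Ck}\Big),$$

which is positive for small $\eta$. Thus $\epsilon^*\le2$.

**The zeros.** Let $H_N=\sum_{j\le N}1/j$. Set all coordinates equal to $z$, and write $u=\ell(z)$. On the disc $|u-1/2|<1/4$, the functions $\ln R_\pm\mp\mathrm iH_Nu$ are holomorphic and bounded uniformly in $N$. Substituting $u=1/2+t/H_N$, we get, uniformly for $t$ in compact sets,

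$$1+\frac\eta2(R_++R_-)=1+\eta\gamma_N\cos(t+\varphi_N)+o(1).$$

Here $\varphi_N\in[0,2\pi]$, and $\gamma_N=\prod_{j\le N}\cos(1/(2j))$ converges to a positive limit. By compactness and Hurwitz's theorem, for all large $N$ the left side has a zero with $|t|=O(1)$. At this zero $|z|=O(1/\ln N)$, so $\theta=O(1/\ln N)$. ∎

## Appendix E: Proofs of Theorem 4 and Lemma 5

*Proof of Theorem 4.* The report $W_j$ is a function of $h_j+\xi_j$ and an independent sign, which proves privacy.

The entries of $\hat\pi$ sum to one. Each $W_j$ has argument in $[-s,s]$ with $s<\pi/4$, and so does their sum. Hence

$$\hat\pi(j)\ge\cos(2s)\,\frac{|W_j|}{\sum_l|W_l|}>0. \tag{9}$$

The function $e^{z_j}/\sum_le^{z_l}$ is holomorphic on $\mathbb S_{\pi/2}^N$, and is bounded by $1/\cos s$ when all $|\operatorname{Im}z_l|\le s$. Lemma 10, applied in each coordinate, gives $\mathbb E\hat\pi(j)=\pi_w(j)$.

Lemma 10 applied to $e^{\pm z}$ gives $\mathbb Ee^{\pm\xi}=1/\cos s$. By (9) and independence,

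$$\mathbb E\frac1{\hat\pi(j)}\le\frac1{\cos(2s)}\Big(1+\sum_{l\ne j}\frac{L_l}{L_j\cos^2s}\Big)\le\frac1{\cos(2s)\cos^2(s)\,\pi_w(j)}.\qquad∎$$

*Proof of Lemma 5.* Let $\varphi(t)=\mathbb Ee^{-t\mathcal R(L_{\min})}$ and $\chi(t)=\mathbb Ee^{-t\mathcal R(L_{\max})}$. Both decrease strictly and continuously from $1$ to $0$.

Take one node of weight $L_{\max}$ and $n$ nodes of weight $L_{\min}$. Using $1/x=\int_0^\infty e^{-tx}dt$, the hypothesis becomes

$$\int_0^\infty\varphi(t)^n\,(-\chi'(t))\,dt=\frac\rho{\rho+n},\qquad n\ge0 .$$

Let $V$ have survival function $\chi$. Then $\varphi(V)\in[0,1]$ has the moments of the distribution function $u\mapsto u^\rho$, and hence has that distribution. Therefore

$$\chi(t)=P\big(\varphi(V)\le\varphi(t)\big)=\varphi(t)^\rho .$$

Privacy gives $\varphi(t)\le e^\epsilon\chi(t)+\delta$. Thus $\delta\ge u-e^\epsilon u^\rho$ for all $u\in(0,1)$. Taking $u=(\rho e^\epsilon)^{-1/(\rho-1)}$ proves the claim. ∎

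## Appendix F: Proof of Theorem 6

**Part 1.** We use the following result of Peters and Regts [20, Theorem 4.2]. For each $\lambda<\lambda_c$, there is a complex neighborhood of $[0,\lambda]$ such that the multivariate independence polynomial of every graph of maximum degree at most $\Delta$ is nonzero when all its variables lie in that neighborhood.

Write $[\ln L_{\min},\ln L_{\max}]=[h_0-d,h_0+d]$. By this result, there is $a>0$, independent of the graph, such that $Z(z)\ne0$ whenever every $z_j$ is at distance less than $a$ from this interval.

Node $j$ writes $h_j=h_0+d\cos x_j$ with $x_j\in[0,\pi]$. Choose $r$ with $d\sinh r=a/2$. For $\zeta\in\mathbb S_r$ we have

$$|\cos\zeta-\cos(\operatorname{Re}\zeta)|<\sinh r,\qquad|\sin\zeta|\le\cosh r .$$

By Lemma 7 and the chain rule, the target, viewed as a function of $x\in\mathbb R^N$, satisfies the hypothesis of Theorem 2 with $B=(1+2/a)\,d\cosh r$. The secant mechanism on $x$ therefore yields an exact sample. Since each $x_j$ ranges over an interval of length $\pi$, the protocol is $(\epsilon,0)$-LDP with $\epsilon=\pi(B+\pi/(2r))$.

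**Part 2.** We use the gadget of Sly [21], which is available for all $\lambda>\lambda_c$ by [22], [23]. We state it in the form of [24, Definition 6].

There are constants $0<q_-<q_+<1$ and $C$, depending only on $\lambda$ and $\Delta$, such that the following holds for arbitrarily large $t$. There is a graph of maximum degree at most $\Delta$, with disjoint terminal sets $U_+,U_-$ of size $t$ and a phase function $\Phi:\Omega\to\{\pm1\}$, such that when all weights equal $\lambda$:

- Each phase has probability at least $t^{-C}$.
- Given $\Phi=+1$, the probability of every occupation pattern on the terminals is between $1/2$ and $3/2$ times its probability under independent occupation with parameter $q_+$ on $U_+$ and $q_-$ on $U_-$.
- Given $\Phi=-1$, the same holds with $q_+$ and $q_-$ exchanged.

Take $\lambda=L_{\max}$. Lower the weight of each terminal to $L_{\min}$ independently with probability $1/2$, and leave the other weights unchanged. Let $n_\pm$ be the number of lowered terminals in $U_\pm$. Put $\kappa_\pm=1-(1-1/\rho)q_\pm$, so that $0<\kappa_+<\kappa_-$.

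Up to factors in $[1/2,3/2]$, the lowering multiplies the total weight of phase $+1$ by $\kappa_+^{n_+}\kappa_-^{n_-}$, and that of phase $-1$ by $\kappa_-^{n_+}\kappa_+^{n_-}$. For each realization of the weights, the log-odds of phase $+1$ are thus

$$(n_--n_+)\ln(\kappa_-/\kappa_+)+O(\ln t).$$

The variable $n_--n_++t$ is binomial with parameters $2t$ and $1/2$. Hence $|n_--n_+|\ge t^{1/4}$ with probability tending to one, and

$$\mathbb E\big[\Phi(\omega)\operatorname{sign}(n_--n_+)\big]\to1\qquad(t\to\infty).$$

Fix $t$ so that this expectation exceeds $\tanh(\epsilon/2)$. The function $\operatorname{sign}(n_--n_+)$ has mean zero and is bounded by one. If $(\epsilon,\delta_k)$-LDP protocols for $k$ copies of this graph had $\delta_k\to0$ and $\liminf e_k<1$, Lemma 8(b) would bound the expectation by $\tanh(\epsilon/2)$. Hence $e_k\to1$. ∎
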